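# Message and state cooperation with an uninformed decoder: the Gaussian sum capacity in an explicit strong-interference regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuter, Shamai and Somekh-Baruch found how a link between two encoders should mix messages with channel state when the decoder knows the state. We treat an uninformed decoder, for the Gaussian multiple access channel with interference known non-causally to one encoder. In the limit of strong interference, and under an explicit condition on the powers and the link capacity, we determine the sum capacity exactly. It is achieved by spending the whole link on a quantized dirty-paper signal. For a fixed positive power ratio, the condition excludes only link capacities in an interval of length $O(1/\mathrm{SNR})$. In the same regime, a reverse link and further rounds add nothing to the sum capacity, and every split into a message link and a state link lowers the informed user's largest rate. The converse rests on a new sharp entropy inequality.

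## I. Introduction

When one transmitter knows the state of a channel and another does not, a link between them may carry messages, a description of the state, or a mixture of the two. Permuter, Shamai and Somekh-Baruch [1] determined the best mixture for a multiple access channel (MAC) whose decoder knows the state. Their converse conditions on the state sequence throughout. If the state is an interfering signal, however, the decoder usually does not know it. We ask what the link should carry in that case.

The question joins two lines of work. The first is encoder cooperation. Willems [2] showed that without a state it is optimal to share messages. Bross, Lapidoth and Wigger [3] solved the Gaussian case, allowing interference known to *both* encoders.

The second is coding for a state unknown to the decoder, which began with Gel'fand and Pinsker [4] and Costa [5]. For the Gaussian MAC with one informed encoder and no link, bounds are given in [6], [7] and the sum capacity in [8]. The capacity region is known when the informed encoder also has the other message [9]. With cooperation links, Wang [10] found the capacity region to within a constant gap. Sending a quantized dirty-paper signal over a finite link was proposed in [11]–[13].

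Our coding scheme is of this last kind, and our contribution is the matching converse. It holds in the limit of strong interference under condition (3) below. For example, suppose the informed encoder has no transmit power, the other has power $P$, the noise variance is $N$, and the link carries $C$ nats. The limiting capacity is
$$\frac12\log\frac{P+N}{N+Pe^{-2C}}$$
whenever this exceeds half the interference-free capacity by at least one bit. It can lie almost half a bit below the cut-set bound. The same expression is the Gaussian-codebook rate of an oblivious relay on the uplink [14]. Here we assume neither obliviousness nor Gaussian codebooks. To our knowledge, no matching converse has been published at rates below the cut-set bounds.

The converse requires a signed combination of entropies to be maximized by Gaussian vectors in every dimension. For related functionals a Gaussian stationary point need not be a global maximum [15]. We deform our functional into one that can be bounded directly, and then show that no maximizer can overtake the Gaussian value along the deformation.

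Section II treats one-way cooperation and Section III two-way cooperation. Section IV gives an example and examines split links. The appendix proves the entropy inequality.

## II. One-way cooperation

Logarithms are natural. The channel is
$$Y_i=X_{1,i}+X_{2,i}+S_i+Z_i,$$
where $S_i\sim\mathcal N(0,Q)$ and $Z_i\sim\mathcal N(0,N)$ are independent i.i.d. sequences. The messages $M_1,M_2$ are uniform and independent of each other and of these sequences. Encoder 1 knows $S^n$ and has a link of capacity $C$ to Encoder 2. We assume $P_1\ge0$ and $P_2,N,Q,C>0$.

**Definition 1.** A code of length $n$ and rates $(R_1,R_2)$ consists of three encoding functions
$$M_{12}=f_{12}(M_1,S^n),\qquad X_1^n=f_1(M_1,S^n),\qquad X_2^n=f_2(M_2,M_{12}),$$
and a decoder that estimates $(M_1,M_2)$ from $Y^n$ alone. The index $M_{12}$ takes at most $e^{nC}$ values, and $E|X_k^n|^2\le nP_k$.

A rate pair is achievable if the average error probability can be made to vanish. Let $\mathcal C(Q)$ be the supremum of $R_1+R_2$ over achievable pairs.

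Put $\delta=e^{-C}$ and $\rho=\sqrt{1-\delta^2}$. For $\alpha\ge0$ let
$$y=(\rho-\alpha\sqrt{P_2})_+,\qquad b=\sqrt{\delta^2+y^2},\qquad u=(b-\alpha\sqrt{P_1})_+^2+\alpha^2N. \tag{1}$$
The function $u(\alpha)$ is differentiable and strictly convex, with $u(0)=1$ and $u'(0)<0$. From now on $\alpha$ is its minimizer and $y,b,u$ are the values there. Define
$$R^*=\frac12\log\frac1u,\qquad w=\frac{y}{\rho(\delta^2+\rho y)},\qquad 
\varepsilon(Q)=\frac12\log\frac{(\sqrt Q+\sqrt{P_1}+\sqrt{P_2})^2+N}{Q}. \tag{2}$$
Here $0\le w<1$, and $1-w=\partial R^*/\partial C$ is the marginal value of the link.

**Theorem 1.**

(a) For every $Q$, $\mathcal C(Q)\ge R^*$, and this rate is approached with $R_2=0$.

(b) If
$$w=0\qquad\text{or}\qquad w\ge16e^{-2R^*}, \tag{3}$$
then $\mathcal C(Q)\le R^*+\varepsilon(Q)$. In particular, $\lim_{Q\to\infty}\mathcal C(Q)=R^*$.

(c) For all parameters, $\mathcal C(Q)\le R^*-\frac12\log(1-w)+\varepsilon(Q)$.

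Where (3) fails, part (c) leaves a limiting gap of $O(e^{-2R^*})$ for large $R^*$. Part (b) depends on the following inequality, in which $X$ may depend on $S$ arbitrarily.

**Lemma 2.** Let $P,N,C>0$ and $\kappa=Pe^{-2C}/N$, and suppose that $1+P/N\ge16(1+\kappa)^2$. Put
$$\lambda=\frac{\kappa}{1+\kappa},\qquad p=\frac P{P+N},\qquad t=\frac P{p-\lambda},\qquad R=\frac12\log\frac{1+P/N}{1+\kappa}.$$
Let $S,X$ be random vectors in $\mathbb R^n$ with finite second moments and $h(S)>-\infty$. Let $Z\sim\mathcal N(0,NI)$ be independent of them. Then
$$h(S)-h(S+X+Z)\le nR+\lambda\big(I(X;S)-nC\big)+\frac{E|X|^2-nP}{2t}. \tag{4}$$
Equality holds for a jointly Gaussian pair.

Two special cases show the reach of condition (3).

*Case 1: Encoder 1 is silent, $P_1=0$.* Then
$$R^*=\frac12\log\frac{P_2+N}{N+P_2e^{-2C}},\qquad w=\frac N{N+P_2e^{-2C}},$$
and (3) reads $R^*\ge\frac14\log(1+P_2/N)+\log2$. Some restriction is necessary. For small $P_2$ and $C$ we have $R^*\sim P_2C/N$, so transmitting half the time with doubled resources beats $R^*$.

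*Case 2: both encoders transmit.* From (1), $w=0$ exactly when $e^{2C}-1\le P_1P_2/(P_1+N)^2$. Also $w\ge y/\rho$ and $u\le N/(N+P_1)$. Let $\zeta=16N/(N+P_1)$, and suppose $(1-\zeta)\sqrt{P_1}>\zeta\sqrt{P_2}$.

If (3) fails, then $0<y<\zeta\rho$. At the minimizer $(\rho-y)\sqrt{P_1/P_2}=\alpha\sqrt{P_1}<b$, and hence
$$\frac{P_1P_2}{(P_1+N)^2}<e^{2C}-1<\frac{P_2}{(1-\zeta)^2P_1-\zeta^2P_2}.$$
For a fixed power ratio this interval has length $O(N/P_1)$. With $P_1=P_2=1000N$, the theorem gives the limiting sum capacity for every $C$ outside the range from $0.499$ to $0.512$ bit.

*Proof of Theorem 1.* Multiply all signals by $\alpha$, and write $\bar P_k=\alpha^2P_k$ and $\bar N=\alpha^2N$. Put
$$x=\rho-y,\qquad \theta=1-\alpha\sqrt{P_1}/b\in(0,1],\qquad\lambda=1-w.$$
Then $\bar P_1=(1-\theta)^2b^2$. Also $\bar P_2\ge x^2$, with equality if $y>0$. The equation $u'(\alpha)=0$ gives the first identity below, and the others follow from it:
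$$\bar N=\theta xy+\theta(1-\theta)b^2,\qquad u=\theta^2b^2+\bar N=\theta(\delta^2+\rho y),\qquad wu=\frac{\theta y}\rho,\qquad\lambda u=\frac{\theta\delta^2x}\rho. \tag{5}$$

**Achievability part.** Let $G_1,G_2$ be independent standard Gaussians, independent of $S$, and set
$$W=\rho G_1+\delta G_2,\qquad U=W+S,\qquad X_2=xG_1,\qquad X_1=(1-\theta)(W-X_2).$$
The power constraints hold, and $I(X_2;U,S)=I(G_1;W)=C$. The difference $U-Y=\theta(W-X_2)-Z$ has variance $u$. Hence
$$I(U;Y)-I(U;S)=h(U|S)-h(U|Y)\ge R^*.$$

*Code construction:* For each message $m_1$ draw a bin of $e^{n(I(U;S)+\epsilon)}$ i.i.d. words $U^n$. Independently draw one codebook of $e^{n(C+\epsilon)}$ i.i.d. words $X_2^n$.

*Encoder:* Encoder 1 finds a word $U^n$ in the bin of its message that is jointly typical with $S^n$. It then finds $X_2^n$ jointly typical with $(U^n,S^n)$ and sends its index to Encoder 2, which transmits that word. Encoder 1 transmits $(1-\theta)(U^n-S^n-X_2^n)$.

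*Decoder:* The decoder looks for the unique bin containing a word jointly typical with $Y^n$.

*Error analysis:* Both searches succeed with high probability by the covering lemma. By the conditional typicality and packing lemmas, decoding succeeds if $R_1<I(U;Y)-I(U;S)-2\epsilon$. Gaussian alphabets and power constraints are handled by the usual discretization [16]. Continuity of $R^*$ in $(C,P_1,P_2)$ absorbs the slack and proves (a).

**Converse part.** We use only one property of the link: given $M=(M_1,M_2)$, the word $X_2^n$ takes at most $e^{nC_0}$ values. Here $C_0=C$, but Section IV will need a general $C_0$. Drop the superscript $n$ and write $\|V\|^2=E|V|^2/n$.

Fano's inequality and the maximum-entropy bound give
$$n(R_1+R_2)\le h(Y)-h(Y|M)+o(n)\le n\varepsilon(Q)+h(S|M)-h(Y|M)+o(n). \tag{6}$$
Fix a value of $M$. Both inputs are then functions of $S$, and
$$\begin{aligned}h(S)-h(Y)&\le nC_0+h(S|X_2)-h(Y|X_2)\\&=nC_0+h(S|Y,X_2)-h(Z)\le nC_0+h(X_1+Z)-h(Z).\end{aligned}$$
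Averaging over $M$, we see that every achievable pair satisfies
$$R_1+R_2\le C_0+R_0+\varepsilon(Q),\qquad R_0:=\tfrac12\log(1+P_1/N). \tag{7}$$
By (5), $\bar N\ge\theta(1-\theta)b^2$, so $\theta\le N/(N+P_1)$. Therefore $\lambda u\le\theta\delta^2\le e^{-2(C+R_0)}$. This proves (c), and also (b) when $w=0$.

Now suppose $w\ge16u$. We merge the two inputs and part of the noise into a single input. Put
$$p=1-wu,\qquad s=(1-\theta)\lambda u,\qquad N'=wu(1-u),\qquad P'=p(1-u),\qquad e^{-2C'}=\lambda u/p.$$
By (5), $s+N'=\bar N$. Write $Z=Z_1+Z'$, with independent Gaussian parts of variances $s$ and $N'$, and let $X'=X_1+X_2+Z_1$.

For the triple $(P',N',C')$, the quantities of Lemma 2 are $\kappa=\lambda/w$, $R=R^*$ and $t=p/w$. Its hypothesis is exactly $w\ge16u$. Thus, for each value of $M$,
$$\frac{h(S)-h(Y)}n\le R^*+\lambda\Big(\frac{I(X';S)}n-C'\Big)+\frac w{2p}\big(\|X_1+X_2\|^2+s-P'\big). \tag{8}$$

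If $P_1=0$, then $X'=X_2$, $P'=\bar P_2$ and $C'=C$. The average of (8) is then at most $R^*+\lambda(C_0-C)$.

If $P_1>0$, put $c=(1-\theta)y/x$ and $V=(1-\theta)^2\delta^2$. Then $V+s=(1-\theta)\delta^2p$, and
$$\begin{aligned}\frac{I(X';S)}n&\le\frac{H(X_2)+I(X_1+Z_1;S|X_2)}n\le C_0+\frac12\log\Big(1+\frac{\|X_1-cX_2\|^2}s\Big)\\&\le C_0-C+C'+\frac{\|X_1-cX_2\|^2-V}{2(V+s)}.\end{aligned}$$
The last step uses the tangent to the logarithm at $V$. So (8) is at most $R^*+\lambda(C_0-C)$ plus
$$\frac1{2p}\Big[\frac{\lambda}{(1-\theta)\delta^2}\big(\|X_1-cX_2\|^2-V\big)+w\big(\|X_1+X_2\|^2+s-P'\big)\Big]. \tag{9}$$

The cross terms in (9) cancel, because $\lambda y=wx\delta^2$. Thus (9) is an increasing affine function of $\|X_1\|^2$ and $\|X_2\|^2$. It vanishes at $(\bar P_1,\bar P_2)$: if we assign the value $c\bar P_2$ to $E[X_1\cdot X_2]/n$, both parentheses vanish by (5). Its average over $M$ is therefore nonpositive.

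In both cases (6) gives
$$R_1+R_2\le R^*+\lambda(C_0-C)+\varepsilon(Q). \tag{10}$$
Taking $C_0=C$ proves (b). ∎

When $w=0$ we have $R^*=C+R_0$, and (10) coincides with (7). So (10) holds whenever (3) does.

## III. Two-way cooperation

We now add a reverse link and allow a conference in the sense of Willems [2].

**Definition 2.** In a two-way code the encoders exchange any finite number of indices before transmission. Each index and each channel input is a function of everything its sender knows. The product of the alphabet sizes is at most $e^{nC}$ for the indices sent by Encoder 1, and at most $e^{nC_{21}}$ for those sent by Encoder 2. Only Encoder 1 observes $S^n$.

**Theorem 3.** For every $C_{21}\ge0$, all parts of Theorem 1 hold for two-way codes. The capacity region contains every pair with $R_1+R_2\le R^*$ and $R_2\le C_{21}$. In particular, if (3) holds and $C_{21}\ge R^*$, then as $Q\to\infty$ the capacity region converges to
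$$\{R_1,R_2\ge0:\ R_1+R_2\le R^*\}.$$

*Proof.* **Achievability part.** Encoder 2 sends $M_2$ to Encoder 1, which applies the scheme of Section II to the pair $(M_1,M_2)$.

**Converse part.** Fix both messages. By induction over the rounds, everything Encoder 2 sends or transmits is determined by the indices it receives. Hence $X_2^n$ takes at most $e^{nC}$ values, and both inputs are functions of $S^n$. The converse of Section II applies unchanged. ∎

## IV. Example and comparison to message-only and state-only cooperation

Let $P_1=0$ and $P_2=255N$, so that the interference-free capacity is 4 bits. Condition (3) holds for $C\ge3.21$ bits. The table gives the largest $R_1$, in bits, as $Q\to\infty$. An informed decoder subtracts the state and obtains $\min\{C,4\}$. The last row comes from (11) below.

| Link capacity $C$ | 3.5 | 4 | 5 | 6 |
|---|---|---|---|---|
| Informed decoder | 3.5 | 4 | 4 | 4 |
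| Uninformed decoder (Theorem 1) | 3.209 | 3.501 | 3.840 | 3.956 |
| Uninformed decoder, any split link | ≤ 1.75 | ≤ 2 | ≤ 2.5 | ≤ 3 |

With an informed decoder, a 4-bit link gives full cooperation. With an uninformed decoder and strong interference, no finite link does.

### A. Splitting the link into a message link and a state link

Following [1], replace the one-way link by two links with $C^m+C^s=C$. The first carries a function of $M_1$ alone, and the second a function of $S^n$ alone. In [1], one particular split is shown numerically to be suboptimal. Our converse covers all splits.

**Theorem 4.** For every split, each achievable $R_1$ satisfies
$$R_1\le R_0+\min\{C^m,\ C^s+\varepsilon(Q)\}. \tag{11}$$
If (3) holds, then with $\lambda=1-w$ also
$$R_1\le R^*-\frac\lambda{1+\lambda}(R^*-R_0)+\varepsilon(Q). \tag{12}$$

Since $R^*>R_0$ and $\lambda>0$, condition (3) makes every split strictly suboptimal for large $Q$. By (11), neither message-only nor state-only cooperation raises $R_1$ above $R_0$ in the limit.

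*Proof.* Let $J$ be the index on the message link. Given $(S,M_2,J)$, the input $X_2$ is fixed. So Fano's inequality gives
$$nR_1\le H(J)+I(M_1;Y|S,M_2,J)+o(n)\le n(C^m+R_0)+o(n).$$
Given the messages, $X_2$ takes at most $e^{nC^s}$ values, so (7) and (10) hold with $C_0=C^s$. The first completes (11). The second gives
$$R_1\le R^*-\lambda C^m+\varepsilon(Q)\le R^*-\lambda(R_1-R_0)+\varepsilon(Q),$$
which implies (12). ∎

We have not determined the sum capacity at finite $Q$ or outside (3), nor the full one-way region with $R_2>0$.

## References

[1] H. Permuter, S. Shamai and A. Somekh-Baruch, "Message and state cooperation in multiple access channels," arXiv:1006.2022.

[2] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, 1983.

[3] S. I. Bross, A. Lapidoth and M. Wigger, "Dirty-paper coding for the Gaussian multiaccess channel with conferencing," *IEEE Trans. Inf. Theory*, 2012.

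[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[5] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[6] S. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," *EURASIP J. Wireless Commun. Netw.*, 2008.

[7] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892.

[8] W. Yang, Y. Liang, S. Shamai and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640.

[9] A. Somekh-Baruch, S. Shamai and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, 2008.

[10] I.-H. Wang, "Distributed interference cancellation in multiple access channel with transmitter cooperation," *Proc. ISIT*, 2011.

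[11] O. Simeone, O. Somekh, H. V. Poor and S. Shamai, "Downlink multicell processing with limited-backhaul capacity," *EURASIP J. Adv. Signal Process.*, 2009.

[12] A. Zaidi, S. Shamai, P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at the source," *IEEE Trans. Inf. Theory*, 2013.

[13] M. Li, O. Simeone and A. Yener, "Degraded broadcast diamond channels with noncausal state information at the source," *IEEE Trans. Inf. Theory*, 2013.

[14] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[15] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[17] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, 1965.

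[18] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, 2000.

## Appendix: Proof of Lemma 2

We keep $\lambda,\kappa,p$ from the lemma and put $w=1-\lambda=1/(1+\kappa)$. The hypothesis becomes
$$1-p\le w^2/16. \tag{13}$$
All other symbols are local to the appendix. Entropies and informations are divided by $n$, and $\langle A,B\rangle=E[A\cdot B]/n$. The *score* of a density is minus the gradient of its logarithm.

The projection identities for scores used below are those of Stam and Blachman [17]. The trace estimate in Lemma 6 is in the spirit of [18], and the second-variation formula preceding it also appears in [15].

### A. A family of functionals

Fix $n$ and a finite random variable $L$ with positive probabilities. A *configuration* consists of a torus $\mathbb R^n/K\mathbb Z^n$, conditional laws of $S$ on it given $L$, and a vector $X=x_L\in\mathbb R^n$. Let $B_s$ be an independent standard Brownian motion. For $t,N>0$, $r\ge0$ and $0\le\beta\le\lambda$, define
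$$F=w\,h(S+B_r)+\beta h(S|L)+(\lambda-\beta)h(S+B_N|L)-h(S+X+B_N)-\frac{\|X\|^2}{2t}.$$
The second term is omitted when $\beta=0$. The lemma concerns $r=0$ and $\beta=\lambda$.

For the Gaussian pair $S=\sqrt d\,G'+\eta G$, $X=(y-\eta)G$, with $L=G$, the corresponding expression on $\mathbb R^n$ is $\Gamma$, where
$$2\Gamma=w\log(d+r+\eta^2)+\beta\log d+(\lambda-\beta)\log(d+N)-\log(d+N+y^2)-\frac{(\eta-y)^2}t .$$
A *Gaussian point* is a choice of parameters and of $(d,\eta,y)$ with $\partial_\eta\Gamma=\partial_y\Gamma=0$, and with either $d=\beta=0$ or $\partial_d\Gamma=0$. Along a path of such points, $\dot\Gamma$ is obtained by differentiating in $(t,r,N,\beta)$ only. We call a Gaussian point *good* if $F\le\Gamma$ for all configurations.

Let $r>0$. Write $\phi$ for the score of $S+X+B_N$, $\psi$ for $w$ times the score of $S+B_r$, and $\sigma_s$ for the conditional score of $S+B_s$ given $L$. Put
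$$U=-X/t,\qquad g=\|U\|^2,\qquad j=\|\phi\|^2,\qquad\ell=\|\psi\|^2/w,\qquad J_s=\|\sigma_s\|^2.$$
If $A$ is a smooth function of $(S+B_{s'},L)$ and $s\le s'$, integration by parts gives
$$\langle A,\sigma_s\rangle=\tfrac1nE\operatorname{div}A,\qquad\langle A,B_s\rangle=\tfrac snE\operatorname{div}A. \tag{14}$$
The quantity $\frac1nE\operatorname{div}A$ equals $j$, $\ell$, $J_{s'}$ and $0$ for $A=\phi$, $\psi$, $\sigma_{s'}$ and $U$, respectively.

For a fixed configuration and moving parameters, de Bruijn's identity gives
$$2\dot F=g\dot t+\ell\dot r-\big(j-(\lambda-\beta)J_N\big)\dot N-\dot\beta\int_0^NJ_s\,\mathrm ds. \tag{15}$$
Scaling $t,r,N$ together at unit logarithmic speed makes the right side equal to
$$\Upsilon=tg+r\ell-N\big(j-(\lambda-\beta)J_N\big).$$

On each torus $F$ has a maximizer. Indeed, by periodicity the vectors $x_l$ may be taken bounded, the smoothed entropies are weakly continuous, and $h(S|L)$ is upper semicontinuous.

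At a maximizer, first vary $x_l$ alone. Then translate the law of $S$ given $L=l$ while moving $x_l$ the opposite way. These two variations give
$$E[\phi|L]=E[\psi|L]=U. \tag{16}$$

Suppose also that $\beta>0$. By concavity of entropy, each conditional law of $S$ maximizes its own entropy term plus the first variation of the smoothed terms. By the Gibbs variational principle, its density is proportional to the exponential of that variation divided by $\beta$. It is therefore smooth and positive. Taking the gradient and using (14), we obtain
$$\beta\sigma_0=E[\xi|S,L],\qquad\beta J_0=k, \tag{17}$$
where, for every $\beta\ge0$, we define
$$\xi=\phi-\psi-(\lambda-\beta)\sigma_N,\qquad k=j-\ell-(\lambda-\beta)J_N .$$

### B. Continuation

**Lemma 5.** Consider a path of Gaussian points that is continuous, together with $\Gamma$, on $[\tau_0,\tau_1]$ and smooth in the interior. Assume that $r>0$ for $\tau<\tau_1$, and that either $\beta\equiv0$ or $\beta>0$ for $\tau>\tau_0$. Suppose there is a continuous integrable function $\chi$ on $(\tau_0,\tau_1)$ such that every maximizer on every torus satisfies
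$$\dot F\le\dot\Gamma+\chi\Upsilon .$$
If the first point is good, so is the last.

*Proof.* Let $c(\tau)=\exp(-2\int_{\tau_0}^\tau\chi)$. Fix a torus, and let $V(\tau)$ be the maximum of $F$ with parameters $(ct,cr,cN,\beta)$. The entropy coefficients in $F$ sum to zero. Hence dilation by $c^{-1/2}$ turns a maximizer into one for $(t,r,N,\beta)$ on another torus, with the same value.

The function $V$ is locally Lipschitz in the interior. To see this, note that noise of variance $s$ bounds Fisher information by $1/s$, and that $X$ is bounded at a maximizer. If $\beta>0$, then $h(S|L)$ is also locally bounded at maximizers, because uniform $S$ with $X=0$ shows $V\ge0$.

Wherever $V$ is differentiable, its derivative equals the derivative of the functional at a fixed maximizer. Therefore, almost everywhere,
$$\dot V=\dot F+\frac{\dot c}{2c}\Upsilon\le\dot\Gamma .$$

At the first endpoint, $\limsup V(\tau)\le V(\tau_0)$. This follows from the same bounds, and from the fact that $F$ decreases in $\beta$ if $\beta(\tau_0)=0$. At the last endpoint, $V(\tau_1)\le\liminf V(\tau)$. This follows by testing fixed configurations and using $h(S+B_r)\ge h(S)$.

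Thus $V(\tau_1)\le\Gamma(\tau_1)$, and the torus was arbitrary. ∎

### C. A good starting point

Let $f$ be the even convex function equal to $\frac12\log(1+y^2)$ on $[-1,1]$ and continued linearly outside it. The inverse of $f'$ on $[-1,1]$ is
$$T(s)=\frac{1-\sqrt{1-4s^2}}{2s}=s+s^3+2s^5+\cdots,\qquad|s|\le\tfrac12,$$
a series with positive coefficients. Below, $f^{-1}$ is the inverse of $f$ on $[0,\infty)$.

**Lemma 6.** Let $V$ be a function of $L$ with $\|V\|=1$, and let $I(\theta)=I(L;S+\theta V+B_1)$. Then $f^{-1}(I(\theta))$ is 1-Lipschitz.

*Proof.* Put $Z=B_1$, $Y=S+\theta V+Z$ and $\hat V=E[V|Y]$. Let $\Sigma$ be the conditional covariance matrix of $(V,Z)$ given $Y$. The score of $Y$ is $\hat Z=E[Z|Y]$. Its Jacobian is $H=\mathrm{Id}-\Sigma_{ZZ}$, and the Jacobian of $\hat V$ is $-\Sigma_{VZ}$.

Differentiating $h(Y)$ and integrating by parts gives $I'=\langle\hat V,Z\rangle=-\frac1nE\operatorname{tr}\Sigma_{VZ}$, and
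$$\begin{aligned}nI''&=E[V^{\mathsf T}HV]-E(\operatorname{div}\hat V-\hat V\cdot\hat Z)^2\\&=E\operatorname{tr}\Sigma_{VV}-E\operatorname{tr}(\Sigma_{ZZ}\Sigma_{VV}+\Sigma_{VZ}^2).\end{aligned}$$

Let $O$ be the matrix that swaps the two blocks, and let $A=\Sigma^{1/2}O\Sigma^{1/2}$. This symmetric matrix has at most $n$ eigenvalues of each sign, so $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$. In terms of blocks this says
$$\operatorname{tr}(\Sigma_{ZZ}\Sigma_{VV}+\Sigma_{VZ}^2)\ge\tfrac2n(\operatorname{tr}\Sigma_{VZ})^2.$$
By Jensen's inequality, $I''\le1-\|\hat V\|^2-2I'^2$.

The vectors $V$ and $Z$ are orthonormal, so Bessel's inequality gives $\|\hat V\|^2\ge\|\hat V\|^4+I'^2$. Hence $|I'|\le\frac12$ and $1-\|\hat V\|^2\le1/(1+T(I')^2)$. It follows that $I''\le f''(T(I'))$.

The continuous function $T(I')$ thus has derivative at most 1 whenever it lies in $(-1,1)$. So it never increases faster than at unit speed. If $y=T(I'(\theta))>0$, then $I'(\theta-x)\ge f'(y-x)$ for $0\le x\le y$. Integrating and using $I(\theta-y)\ge0$ gives $I(\theta)\ge f(y)$.

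Together with the same argument for $-V$, this proves $|I'|\le f'(f^{-1}(I))$, which is the claim. ∎

We next parametrize the Gaussian points with $r=N=1$. For $0<\epsilon\le w^2/4$ and $d\ge0$, define $a>\frac12$ and $b\le\frac w2$ by
$$a(1-a)=b(w-b)=\epsilon,$$
and set
$$\omega=a-b-\lambda=\epsilon\Big(\frac1b-\frac1a\Big),\quad v=1+d,\quad\beta=\omega d,\quad q=\omega v,\quad t=\frac q\epsilon,\quad y=\frac{\sqrt{v\epsilon}}a,\quad\eta=\frac{\sqrt{v\epsilon}}b. \tag{18}$$
Then $v+y^2=v/a$ and $v+\eta^2=wv/b$. Substitution shows that (18) is a Gaussian point whenever $\beta\le\lambda$. The number $\omega$ is positive and increases as $\epsilon$ decreases.

We claim that the point $d=0$, $\epsilon=w^2/4$ is good. There $\eta=1$, $y=T(w/2)$ and $tw=2(1-y)$. For any configuration,
$$F=wI(L;S+B_1)-I(L;S+X+B_1)-\frac{\|X\|^2}{2t}.$$
Let $f^*(s)=\int_0^sT$ be the convex conjugate of $f$. Lemma 6 gives
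$$F\le\sup_{\eta',y'}\Big[wf(\eta')-f(y')-\frac{(\eta'-y')^2}{2t}\Big]=\max_{0\le s\le1/2}\Big[f^*(ws)+\frac{tw^2s^2}2-wf^*(s)\Big].$$
The last bracket has derivative $ws\,[\,tw-(T(s)-T(ws))/s\,]$. The second factor decreases in $s$, by the series for $T$, and vanishes at $s=\frac12$. So the maximum is at $s=\frac12$, where it equals $wf(1)-f(y)-(1-y)^2/(2t)=\Gamma$.

### D. Raising $\beta$ to $\lambda$

Consider a maximizer at a point (18) with $\epsilon<w^2/4$. Here $\Upsilon=tg-k$. Put $a'=2a-1$, $b'=w-2b$ and $\gamma=1/a'+1/b'$. By (14) and (16),
$$\|\phi-a\sigma_1-U\|^2=a^2J_1-a'j-g,\qquad\|\psi-b\sigma_1-U\|^2=b^2J_1+b'\ell-g.$$
Divide these by $a'$ and $b'$ and add. Since $a^2=aa'+\epsilon$ and $b^2=\epsilon-bb'$, the sum is
$$D=qJ_1-k+\gamma(\epsilon J_1-g)=(1+\gamma/t)(qJ_1-k)-\gamma\Upsilon/t\ \ge0 .$$

Define two residuals, omitting $\beta\sigma_0$ when $\beta=0$:
$$\Delta=\xi-q\sigma_1,\qquad\Pi=q\sigma_1-\beta\sigma_0-\omega B_1.$$
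The vector $\Delta$ is the difference of the two vectors squared above, so $\|\Delta\|^2\le(a'+b')D$. By (14) and (17),
$$\|\Pi\|^2=\beta k+\omega^2-q^2J_1=\omega(\omega-k)-q(qJ_1-k).$$
With $c_0=q\gamma/(t+\gamma)\le q$, we obtain
$$\Xi:=\|\Pi\|^2+\frac{qD}{1+\gamma/t}=\omega(\omega-k)-c_0\Upsilon,\qquad\Xi\ge0. \tag{19}$$
Along a path of points (18), formula (15) gives
$$2(\dot F-\dot\Gamma)=(k-\omega+\Upsilon)\frac{\dot t}t+\dot\beta\int_0^1\Big(\frac1{d+s}-J_s\Big)\mathrm ds. \tag{20}$$

*First path.* Keep $d=0$ and lower $b$ from $w/2$ to $w/4$, so that $t$ increases. By (19), the right side of (20) is $-\Xi\dot t/(\omega t)$ plus an integrable multiple of $\Upsilon$. By Lemma 5, the point $d=0$, $\epsilon=3w^2/16$ is good.

*Second path.* We now increase $d$ and decrease $\epsilon$. For $\epsilon\le3w^2/16$ we have $a'\ge\frac12$ and $b'\ge w/2$. Also $a\ge1-b$, so $q\ge\omega\ge b'$. Since $a'+b'=2\omega+\lambda$,
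$$\frac{a'+b'}q\Big(1+\frac\gamma t\Big)\le\frac2w\Big(1+\frac34(1+w)\Big)=5+3.5\kappa=:M.$$
Consequently
$$\|\Pi\|^2+\|\Delta\|^2/M\le\Xi. \tag{21}$$

We need a lower bound on $J_s$. Let $E_s$ denote conditional expectation given $(S,L,B_s)$. For a square-integrable function $A$ of $(S,L,B_1)$, the operator $E_s$ multiplies the squared norm of the $m$th Hermite component in $B_1$ by $s^m$. Therefore
$$\|E_sA\|^2\le s\|A\|^2+(1-s)\|E_0A\|^2. \tag{22}$$

By (14), $\langle\Pi,\Delta\rangle=0$, and by (17), $E_0(\Pi+\Delta)=0$. Put
$$c=\frac{\sqrt{Ms}}{1+\sqrt{Ms}},\qquad\nu=(1-s)(1-c),\qquad\mu_s=s+(1-s)c^2\le1 .$$
Then $E_0(\Pi+\nu\Delta)=E_0\big(c\Pi-s(1-c)\Delta\big)$. Using (21), (22) and $s(1-c)^2=c^2/M$, we get
$$\|E_s(\Pi+\nu\Delta)\|^2\le\mu_s\|\Pi\|^2+s(1-s)(1-c)^2\|\Delta\|^2\le\mu_s\Xi. \tag{23}$$

The vector $\beta\sigma_0+\omega B_s$ has squared norm $\beta k+\omega^2s$. By (14), its projection onto the functions of $(S+B_s,L)$ is $\omega(d+s)\sigma_s$. One such function is $E_s(q\sigma_1+\nu\Delta)$, and its squared distance from that vector is the left side of (23). Hence
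$$\omega^2(d+s)^2J_s\ge\beta k+\omega^2s-\mu_s\Xi .$$
By (19) this is equivalent to
$$\frac1{d+s}-J_s\le\frac{(d+\mu_s)\Xi+d\,c_0\Upsilon}{\omega^2(d+s)^2}.$$

Let $\Lambda(d)=\int_0^1\mu_s(d+s)^{-2}\,\mathrm ds$, and use $d$ as the path parameter. Apart from a multiple of $\Upsilon$, the right side of (20) is at most
$$\frac\Xi\omega\Big[-\frac{\dot t}t+\frac{\dot\beta}\omega\Big(\frac1{1+d}+\Lambda\Big)\Big]. \tag{24}$$
The coefficient of $\Upsilon$ is a bounded combination of $\dot t/t$ and $\dot\beta$. It is integrable because $t$ and $\beta$ are monotone and bounded on the path.

From (18) and $\mu_s\le1$,
$$\frac{\dot t}t=\frac1{1+d}+\frac{\dot\omega}\omega-\frac{\dot\epsilon}\epsilon,\qquad\frac{\dot\beta}\omega=1+d\,\frac{\dot\omega}\omega,\qquad\frac1{1+d}+\Lambda\le\frac1d .$$
Since $\dot\omega\ge0$, expression (24) is nonpositive whenever
$$-\dot\epsilon/\epsilon\ge\Lambda(d). \tag{25}$$

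We choose the endpoint by
$$a_1=1-\frac{(1-p)(p-\lambda)}p,\qquad\epsilon_1=a_1(1-a_1),\qquad d_1=\lambda/\omega(\epsilon_1),$$
so that $\beta=\lambda$ there. By (13), $\epsilon_1\le1-a_1\le(1-p)w\le w^3/16$. Also $\omega(\epsilon_1)\ge\sqrt{w^2-4\epsilon_1}\ge w\sqrt3/2$, so $d_1\le1.2\kappa$.

It suffices to prove
$$\exp\int_0^{d_1}\Lambda\le3(1+\kappa)=\frac3w. \tag{26}$$
Indeed, the path $\epsilon(d)=\frac{3w^2}{16}\exp(-c_1\int_0^d\Lambda)$ then reaches $\epsilon_1$ at $d_1$ for some $c_1\ge1$, and it satisfies (25).

To prove (26), exchange the integrals:
$$\int_0^{d_1}\Lambda=\int_0^1\frac{\mu_s}s\,\frac{d_1}{d_1+s}\,\mathrm ds\le d_1\log\Big(1+\frac1{d_1}\Big)+\int_0^1\frac{(1-s)M}{(1+\sqrt{Ms})^2}\,\mathrm ds .$$
For the first term, Jensen's inequality $\int_0^1\log(d_1+s)\,\mathrm ds\le\log(d_1+\frac12)$ gives
$$\Big(1+\frac1{d_1}\Big)^{d_1}\le\frac e2\cdot\frac{2d_1+1}{d_1+1}\le1.36\,\frac{5+12\kappa}{5+6\kappa}.$$
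In the second term, a decreasing function is integrated against the weight $1-s$, which is at most 1 and has mass $\frac12$. So that term is at most $\Psi(M/2)$, where
$$\Psi(z)=\int_0^z\frac{\mathrm dx}{(1+\sqrt x)^2}=2\log(1+\sqrt z)-\frac{2\sqrt z}{1+\sqrt z}.$$
We have $e^{\Psi(2.5)}<2$, and $(e^\Psi)'=e^{-2\sqrt z/(1+\sqrt z)}<0.3$ for $z\ge2.5$. Hence $e^{\Psi(M/2)}\le2+0.525\kappa$. Finally,
$$3(1+\kappa)(5+6\kappa)-1.36(5+12\kappa)(2+0.525\kappa)=1.4-3.21\kappa+9.432\kappa^2>0 .$$
This proves (26). By Lemma 5, the point $(d_1,\epsilon_1)$ is good.

### E. Lowering $r$ to zero

Now $\beta=\lambda$. For $0<u<z$ and $g_0>0$, the formulas
$$t=z-u,\quad d=\frac{\lambda uz}t,\quad\eta=z\sqrt{g_0},\quad y=u\sqrt{g_0},\quad r=wz-g_0z^2-d,\quad N=u-g_0u^2-d$$
define a Gaussian point, provided $r\ge0$ and $N>0$. The point just reached has this form, with $u=v/a_1$, $z=z_0:=v/b$ and $ug_0=1-a_1$.

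Keep $u$ and $g_0$ fixed, and move $z$ from $z_0$ to $z_1=u/(1-p)$. The function
$$\frac r{z^2}=\frac1z-\frac\lambda{z-u}-g_0$$
increases while $t/z<\sqrt\lambda$ and decreases afterwards. It is positive at $z_0$. It vanishes at $z_1$, where $t/z=p>\sqrt\lambda$ by (13). Hence $z_0<z_1$ and $r>0$ on $[z_0,z_1)$.

Differentiating in $z$ gives
$$\dot t=1,\qquad\dot N=\frac{d^2}{\lambda z^2}>0,\qquad\dot r=-w+\frac{2(d+r)}z+\frac{d^2}{\lambda z^2}.$$
At a maximizer, $\lambda J_0=j-\ell$ by (17). Using (14)–(16),
$$0\le\Big\|\psi-\frac{d\sigma_0+B_r}z-U\Big\|^2=\Big(w-\frac{2(d+r)}z\Big)\ell+\frac{d^2J_0+r}{z^2}-g=\frac r{z^2}-2\dot F .$$
On the other hand, $2\dot\Gamma=g_0+\dot r/z-\dot N/u=r/z^2$. Lemma 5, with $\chi=0$, shows that the point $z_1$ is good.

At that point $r=0$ and $N=u(p-\lambda)$. Dilate so that $N$ has the value given in Lemma 2. Then
$$t=\frac P{p-\lambda},\qquad(\eta-y)^2=P,\qquad\frac{wz}u=e^{2R},\qquad\frac{wz}d=e^{2C}.$$
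Therefore every configuration satisfies
$$h(S)-h(S+X+B_N)-\lambda I(L;S)-\frac{\|X\|^2}{2t}\le\Gamma=R-\lambda C-\frac P{2t}. \tag{27}$$

### F. Passage to $\mathbb R^n$

Let $(S,X)$ be as in Lemma 2. Choose finite-valued functions $X^{(m)}$ of $X$ that converge to $X$ in mean square. Apply (27) to $S\bmod K$ and $X^{(m)}$, with $L=X^{(m)}$.

By data processing, $I(L;S\bmod K)\le I(X;S)$. As $m\to\infty$, the smoothed output entropy converges to $h((S+X+Z)\bmod K)$, which is at most $h(S+X+Z)$.

Finally, $h(S)-h(S\bmod K)$ is at most the entropy of the integer vector nearest to $S/K$. The second moment of that vector tends to zero as $K\to\infty$, and so does its entropy. This proves (4).

The Gaussian pair at the final point of part E gives equality. ∎
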